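# Deterministic Hidden Variables for Positive Graphical Models of Bounded Arity

Claude

*Autonomous unpublished manuscript*

## Abstract

Hidden variables can turn a graphical model of large treewidth into one of small treewidth. We determine, up to a quasi-polynomial loss, what they can achieve for strictly positive models of bounded arity and domain size. Suppose such a model on $n$ variables is the marginal of some model, possibly with negative or complex weights, that has a tree decomposition with at most $2^t$ assignments per bag. We prove that it is also the marginal of a model with $2^{\mathrm{poly}(t,\log n)}$ assignments per bag whose hidden variables are *functions* of the visible ones. A randomized algorithm builds this model from the original cost tables in $2^{\mathrm{poly}(t,\log n)}$ exact arithmetic operations. The result is an AND/OR decision diagram that supports both summation and maximization, at every temperature. The main step is a theorem of log-rank type: if the entrywise exponential of a real polynomial of bounded degree on the Boolean cube has low rank, then it splits into quasi-polynomially many blocks of rank one.

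## 1. Introduction

This paper characterizes when hidden variables lead to compact decision diagrams for positive graphical models of bounded arity and domain size, and shows how to find those variables. It draws on two notions: (1) semantic treewidth and (2) determinism in compiled representations.

### 1.1 Semantic Treewidth and Hidden Variables

Mateescu, Dechter, and Marinescu (2008) introduced the AND/OR Multi-Valued Decision Diagram (AOMDD). They bounded its size in terms of the *semantic treewidth*, the least treewidth of an equivalent model on the same variables. They also observed that this bound can be very poor. Parity needs a complete graph, yet it has a small diagram, and that diagram resembles a model with extra, hidden variables. They left the relation between hidden variables and compact diagrams as an open question.

Hidden variables are used in quite different ways. Some record counts, as in cardinality models (Tarlow, Swersky, Zemel, Adams, & Frey, 2012). Some select a component of a mixture. Others carry negative weights and work by cancellation (Díez & Galán, 2003), as do tensor networks.

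### 1.2 Determinism

A decision diagram is deterministic: each assignment selects a single solution tree. Hence one diagram supports both summation and maximization, and its structure remains valid when every weight is raised to a power.

General hidden variables offer neither property. Maximizing over the visible variables becomes a marginal MAP query, which is NP-hard even on polytrees (Park & Darwiche, 2004). A cancellation may also depend on the exact numerical weights. For arbitrary functions, imposing determinism has an exponential cost (Choi & Darwiche, 2017).

### 1.3 Compilation with Hidden Variables

We show that this exponential gap disappears for strictly positive models of bounded arity and domain size. There is no restriction on the graph, or on the magnitude or arithmetic nature of the weights. For these models, our contributions are the following:

1. We prove that arbitrary hidden variables, with complex weights, can be replaced by deterministic ones at quasi-polynomial cost (Theorem 1).
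2. We identify the structure responsible. Across a cut of low rank, the cost function is a short sum of products, and one factor of each product is determined by a few integer counts (Theorem 2).
3. We give a compiler that competes, up to the same loss, with every choice of hidden variables and tree decomposition, without being given either.
4. We deduce that a small hidden-variable model at one temperature yields quasi-polynomial summation and maximization at all temperatures (Corollary 1).

Section 2 gives definitions, and Section 3 states the main theorem. Section 4 analyzes a single cut, and Section 5 describes the compiler. Section 6 discusses related work and Section 7 concludes. Proofs are collected in the appendix.

## 2. Preliminaries

**Notations** For a set $S$ of variables, $\bar S$ is its complement. For a function $F$, $\mathrm{rank}_S(F)$ is the rank of its table with rows indexed by assignments to $S$ and columns by assignments to $\bar S$. A *restriction* of $F$ to $S$ is obtained by fixing all its other variables. The *subset sums* of a finite family of vectors are the distinct sums of its subfamilies. We write $\log$ for $\log_2$. The parameters $t,b,d$ are positive integers.

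### 2.1 Graphical Models and Extensions

**DEFINITION 1 (positive model)** *A positive model over $\mathbf X=\{X_1,\dots,X_n\}$, $n\ge2$, is a collection of strictly positive real functions $f_i$, each on a subset of $\mathbf X$. It represents $f=\prod_i f_i$. Its cost function is $E=\ln f$, and its arity is the largest size of a scope.*

Throughout, the arity is at most $a$ and the domain sizes are at most $k\ge2$. Both are constants, on which the polynomials denoted by $\mathrm{poly}$ may depend. Algorithms receive and produce tables of costs (logarithms of weights). We count exact arithmetic operations and comparisons, after the input is read.

**DEFINITION 2 (extension, hidden treewidth)** *An extension of $f$ is a model over $\mathbf X\cup\mathbf H$, with finite domains and complex-valued functions $\psi_j$, such that*
$$f(x)=\sum_h\prod_j\psi_j(x,h).$$
*It is deterministic if, for every $x$, exactly one $h$ gives a nonzero product. Its width is the least $t$ such that some tree decomposition of its primal graph has at most $2^t$ assignments to each bag. The hidden treewidth $hw(f)$ is the least width of an extension.*

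**DEFINITION 3 (variable tree)** *A variable tree is a rooted binary tree whose leaves are the variables. We identify a node with the set of variables below it.*

**Proposition 1** *If $hw(f)\le t$, then some variable tree has $\mathrm{rank}_S(f)\le2^t$ at every node $S$.*

This standard fact is the only property of the given extension that we use.

### 2.2 Costs as Polynomials

Encode each variable by $\kappa=\lceil\log k\rceil$ bits, using any surjection onto its domain. This only repeats rows and columns of tables, so ranks do not change. A set of variables also stands for the set of its bits.

The cost $E$ is now a multilinear polynomial of degree at most $\delta=a\kappa$ in $N=n\kappa$ bits. We write $x^\alpha=\prod_{i\in\alpha}x_i$. Since these monomials form a basis, $\mathrm{rank}_S(E)$ is also the rank of the matrix of coefficients of $E$ across the cut $(S,\bar S)$.

## 3. Deterministic Extensions

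**THEOREM 1 (deterministic hidden variables suffice)** *Let $f$ be represented by a positive model on $n$ variables, of arity at most $a$ and domain size at most $k$. If $hw(f)\le t$, then $f$ has a deterministic extension with nonnegative weights, fewer than $2n$ hidden variables, treewidth at most 2, and domains of size $2^{\mathrm{poly}(t,\log n)}$.*

*Given only the model and $t$, a randomized algorithm constructs such an extension with probability at least $1/2$, in $2^{\mathrm{poly}(t,\log n)}$ operations. It never returns an incorrect extension.*

If $t$ is unknown, one can try increasing values.

**Corollary 1** *Under the assumptions of Theorem 1, the following hold for every real $\beta$.*

1. *$hw(f^\beta)\le\mathrm{poly}(t,\log n)$.*
2. *Some deterministic extension of $f^\beta$ has an AOMDD of size $2^{\mathrm{poly}(t,\log n)}$.*
3. *Given that extension, the partition function, marginals and a most probable explanation of $f^\beta$, under any evidence, take $2^{\mathrm{poly}(t,\log n)}$ operations.*

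In the next two examples, $\pi_1,\dots,\pi_n$ are distinct primes and the variables are Boolean.

**Example 1** *Hidden variables are needed even for pairwise models. Let*
$$f(x)=\prod_{i<j}(\pi_i\pi_j)^{x_ix_j}=\prod_i\pi_i^{x_i(s-1)},\qquad s=\sum_ix_i .$$
*Adding $s$ and its partial sums as hidden variables gives $hw(f)=O(\log n)$. Without hidden variables, every pair must share a scope. The semantic treewidth is therefore $n-1$, and every pseudo tree is a chain. If $X_n$ is last, its two values have weight ratio $\prod_{i<n}(\pi_i\pi_n)^{x_i}$, which determines all the other values. Thus every AOMDD over $\mathbf X$ has at least $2^{n-1}-1$ meta-nodes.*

**Example 2** *A bound on the arity is needed. The function $f(x)=1+\prod_i\pi_i^{x_i}$ is a mixture of two products, so $hw(f)\le2$. Inverting the nonzero entries of a deterministic extension of $f$ gives an extension of $1/f$. Across any cut, $1/f$ is a scaled Cauchy matrix and has full rank. Every variable tree has a node containing between $n/3$ and $2n/3$ variables. By Proposition 1, every deterministic extension has width at least $n/3$.*

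## 4. Cuts of Low Rank

In this section $P(x,y)$ is a real multilinear polynomial in two disjoint sets of bits. We regard $P$ and $\exp P$ as matrices, with the exponential taken entrywise. The *component* of bidegree $(e,e')$ consists of the monomials of $P$ with $e$ bits from $x$ and $e'$ bits from $y$.

**DEFINITION 4 (counter, split)** *A $b$-counter is a real multilinear polynomial whose coefficients have at most $2^b$ subset sums. A $b$-split of $P$ is an expression*
$$P(x,y)=\sum_{c}u_c(x)v_c(y)$$
*with at most $b$ terms, in which a designated factor of each term is a $b$-counter.*

A $b$-counter takes at most $2^b$ values. Its coefficients are signed sums of at most $b$ fixed numbers, namely a maximal subfamily with distinct subset sums. Its value is therefore determined by at most $b$ signed counts of monomials.

Given a $b$-split, group the rows by the values of the counters in $x$, and the columns by those in $y$. There are at most $2^{b^2}$ blocks. On each block, $P$ is a function of $x$ plus a function of $y$, so $\exp(\beta P)$ has rank one there. Hence
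$$\mathrm{rank}\,\exp(\beta P)\le2^{b^2}\quad\text{for every }\beta. \tag{1}$$

We prove a converse. The proof subtracts copies of $P$, so it needs a measure of rank that tolerates division.

**DEFINITION 5 (quotient rank)** *A matrix has quotient rank at most $r$ if it is the entrywise quotient of two matrices of rank at most $r$ with no zero entries.*

For a positive matrix, quotient rank is at most rank. It is unchanged by entrywise inversion and is submultiplicative under entrywise products. It does not increase when rows or columns are deleted or repeated.

**THEOREM 2 (low rank comes from counters)** *Let $P(x,y)$ be a real multilinear polynomial of degree at most $\delta$ in $N$ bits. If $\exp P$ has quotient rank at most $2^t$, then $P$ and each of its components have a $\mathrm{poly}(t,\log N)$-split. The polynomial depends only on $\delta$.*

### 4.1 Monomials That Are Quotients

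The first step turns a bound on quotient rank into a bound on ordinary rank, even for monomials of high degree.

**Proposition 2** *Let $z_1,\dots,z_m$ be complex functions on a nonempty finite set. Suppose that $z^y=u_y/v_y$ for all $y\in\{0,1\}^m$, where the $u_y$ and $v_y$ vanish nowhere, and each of the two families spans a space of dimension at most $2^t$. Then, for $M\ge1$, the monomials in $z$ of total degree at most $M$ span a space of dimension at most $(mM+1)^{3t}$.*

### 4.2 Bilinear Costs

**DEFINITION 6 (separated families)** *Two families $p,q$ of vectors in $\mathbb R^D$ are $d$-separated if, for some subspace $W$, the family $p$ has at most $2^d$ subset sums modulo $W$, and $q$ has at most $2^d$ subset sums modulo $W^\perp$.*

**Proposition 3** *Let $p,q$ have at most $m$ vectors each, where $m\ge2$. Suppose the matrix $\exp\langle\sum_ix_ip_i,\sum_jy_jq_j\rangle$, indexed by Boolean $x$ and $y$, has quotient rank at most $2^t$. Then $p,q$ are $O(t\log^2m)$-separated.*

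### 4.3 Costs of Higher Degree

**DEFINITION 7 (slice)** *Let $g=(g_\alpha)$ be a family of vectors indexed by the $e$-element subsets of a set of bits, where $e\ge1$. Pairwise disjoint sets of bits $U_2,\dots,U_e$ define the slice*
$$g(i;U)=\sum_{i_2\in U_2,\dots,i_e\in U_e}g_{\{i,i_2,\dots,i_e\}},\qquad i\notin U_2\cup\dots\cup U_e .$$
*For $e=1$, the only slice is $g$ itself.*

**Proposition 4** *Let $g$ be such a family on at most $N$ bits, with $e\le\delta$.*

1. *If every slice spans dimension at most $d$, then $g$ spans dimension at most $e!\,d^e$.*
2. *If every slice has at most $2^d$ subset sums, then $g$ has at most $2^{\mathrm{poly}(d,\log N)}$ subset sums.*

A component with $e=0$ or $e'=0$ has a 1-split whose counter is the constant 1. We call the other components *mixed*. A mixed component of rank $D$ has a *factorization*
$$\sum_{|\alpha|=e,\,|\alpha'|=e'}\langle g_\alpha,g'_{\alpha'}\rangle\,x^\alpha y^{\alpha'},$$
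where both $g$ and $g'$ span $\mathbb R^D$.

Suppose $W$ $d$-separates $g,g'$. Take an orthogonal basis $\epsilon_1,\dots,\epsilon_D$ consisting of vectors of $W$ and vectors of $W^\perp$. The component equals
$$\sum_{c=1}^D\frac1{\langle\epsilon_c,\epsilon_c\rangle}\Big(\sum_\alpha\langle g_\alpha,\epsilon_c\rangle x^\alpha\Big)\Big(\sum_{\alpha'}\langle g'_{\alpha'},\epsilon_c\rangle y^{\alpha'}\Big). \tag{2}$$
The first factor is a $d$-counter when $\epsilon_c\in W^\perp$, and the second is one when $\epsilon_c\in W$. So (2) is a $\max(d,D)$-split.

**Proposition 5** *Let $g,g'$ be a factorization of a mixed component of rank $D$. Let $p$ and $q$ range over the slices of $g$ and $g'$, respectively.*

1. *If every matrix $(\langle p_i,q_j\rangle)$ has rank at most $d$, then $D\le\mathrm{poly}(d)$.*
2. *If every pair $p,q$ is $d$-separated, then $D\le\mathrm{poly}(d)$, and $g,g'$ are $\mathrm{poly}(d,\log N)$-separated.*

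## 5. Compiling the Extension

### 5.1 Finding a Variable Tree

By Proposition 1 and Theorem 2, the cost $E$ has small rank at every node of some variable tree. We find a tree with this property from second derivatives. Let $\rho(S)$ be the maximum, over $z\in\mathbb R^N$, of the rank of the $(S,\bar S)$ block of the Hessian $\nabla^2E(z)$.

**Proposition 6** *For every set $S$ of variables, $\rho(S)\le\mathrm{rank}_S(E)\le\mathrm{poly}(\rho(S))$.*

### 5.2 Finding the Counters

The tree found in this way may differ from that of Proposition 1. Nevertheless, its cuts have small splits. In the next statement the families are indexed by bits, and $p|_S$ is the subfamily indexed by $S$.

**Proposition 7** *Let $p,q$ be families in $\mathbb R^D$, and let $d\ge\kappa$. Suppose that at every node $S$ of some variable tree, both $(p|_S,q|_{\bar S})$ and $(p|_{\bar S},q|_S)$ are $d$-separated. Then $p,q$ are $\mathrm{poly}(d,D)$-separated.*

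Let $F_S$ be the span of the constant 1 and the homogeneous parts of all restrictions of $E$ to $S$. If $E=\sum_\gamma c_\gamma x^\gamma$, then $F_S$ is spanned by 1 and the polynomials
$$\sum_{\alpha\subseteq S,\ |\alpha|=e}c_{\alpha\cup\alpha'}x^\alpha,\qquad 0\le e\le\delta,\quad\alpha'\subseteq\bar S .$$
It follows that $\dim F_S\le(\delta+1)\,\mathrm{rank}_S(E)+1$. It also follows that restricting a member of $F_S$ to a set $S'\subseteq S$ gives a member of $F_{S'}$.

**Proposition 8** *Let $hw(f)\le t$, and let $S$ be any set of variables with $\mathrm{rank}_S(E)\le D$. Then $E$ has a $\mathrm{poly}(t,D,\log n)$-split across $(S,\bar S)$ whose counters lie in $F_S$ or $F_{\bar S}$, according to their side. It can be found in $2^{\mathrm{poly}(t,D,\log n)}$ operations.*

### 5.3 Assembling the Hidden Variables

Each node receives two states. One summarizes the assignment below it and is computed bottom up. The other summarizes the assignment outside it and is computed top down.

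**Proposition 9** *Suppose we are given a variable tree and, at every non-root node $S$, a $b$-split of $E$ across $(S,\bar S)$ whose counters lie in $F_S$ or $F_{\bar S}$. Then $f$ has a deterministic extension with nonnegative weights, $2n-1$ hidden variables, treewidth at most 2, and domains of size $2^{\mathrm{poly}(b)}$. It can be built in $2^{\mathrm{poly}(b)}\mathrm{poly}(n)$ operations.*

---

**Algorithm 1: COUNTER-COMPILE**

**input:** the cost tables of a positive model, and a bound $t$.
**output:** a deterministic extension, or failure.

1. Choose $z$ uniformly from $\{1,\dots,\delta N2^{n+1}\}^N$.
2. Find a variable tree whose cuts give blocks of small rank in $\nabla^2E(z)$.
3. Find a split at every non-root node, using Proposition 8.
4. Return the extension of Proposition 9.

Report failure if a step exceeds its bound for $t$.

---

## 6. Related Work

Earlier work falls into three groups: auxiliary variables in compilation, structure theorems for low rank, and the sources of our techniques.

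For Boolean functions, Jha and Suciu (2012) and Bova and Szeider (2017) relate the least treewidth of a circuit to the size of decision diagrams. Mengel and Wallon (2020) relate the width of encodings with auxiliary variables to communication complexity. General determinization in this setting uses a subset construction (Capelli & Mengel, 2019), which is doubly exponential in the treewidth. For weighted functions, Choi and Darwiche (2017) separate deterministic from general circuits. Glasser, Sweke, Pancotti, Eisert, and Cirac (2019) separate several kinds of tensor factorization. Counting variables are familiar from lifted inference (Milch, Zettlemoyer, Kersting, Haimes, & Kaelbling, 2008). We know of no published converse showing that they suffice, even for Ising models with arbitrary real couplings.

The closest result in spirit is that of Bell and Smertnig (2021). They prove that a weighted automaton whose nonzero values lie in a finitely generated group is equivalent to an unambiguous one. Their theorem concerns one automaton reading words of all lengths. For a fixed set of variables, a deterministic extension always exists, and the whole question is its size. Theorem 2 has the form of the log-rank conjecture (Lovász & Saks, 1988), with blocks of rank one in place of constant blocks. It does not imply that conjecture. Tsang, Wong, Xie, and Zhang (2013) proved the conjecture for XOR functions of bounded degree over $\mathbb F_2$. Gordon and Schulman (2021) study when the entrywise products of the rows of a matrix span the whole space.

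Several ideas in the proofs are borrowed. Proposition 2 combines standard monomials, as in Anstee, Rónyai, and Sali (2002), with an extremal-ratio choice like that of Petridis (2012). The chain of varieties and the stabilizer in Proposition 3 follow the zero estimates of Masser and Wüstholz (1981) and Philippon (1986). The interpolation by residues used there is classical. The first inequality of Proposition 6 is a form of the Hessian bound of Abelson (1980). The two passes in Proposition 9 resemble a bimachine (Schützenberger, 1961).

## 7. Conclusion

For strictly positive models of bounded arity and domain size, deterministic hidden variables built from counters match all other hidden variables, up to a quasi-polynomial loss. They can be found from the cost tables, and they give one AND/OR structure for summation and maximization at every temperature.

The degree of our polynomials grows quickly with the arity, and we make no claim of practical efficiency. We have not shown that the quasi-polynomial loss is necessary. Models with zero entries, approximate representations, and circuits whose decomposition depends on the assignment are outside the scope of the theorems.

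## Appendix

### Proof of Proposition 1

By duplicating bags, make the tree decomposition binary and give each visible variable its own leaf bag containing it. Deleting an edge separates the visible variables into $S$ and $\bar S$, according to their leaves. The functions on the two sides share only variables of one bag.

Fix an assignment to the shared variables, and sum out the other hidden variables. Multiplied by the indicator that $x$ agrees with this assignment, the result is a function of $x_S$ times a function of $x_{\bar S}$. Summing over the at most $2^t$ assignments gives $\mathrm{rank}_S(f)\le2^t$. Removing unused leaves, suppressing nodes of degree two and rooting the tree at an edge gives a variable tree. □

### Proof of Proposition 2

Choose a nonempty $Y\subseteq\{0,1\}^m$ that maximizes $|Y|/\dim L$, where $L=\mathrm{span}\{u_y:y\in Y\}$. This ratio is at least $2^{m-t}$. By maximality, a subset of $Y$ whose vectors do not span $L$ has size at most $|Y|(1-1/\dim L)$. It therefore omits at least $2^{m-t}$ elements of $Y$.

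Let $\prec$ be the graded lexicographic order on exponent vectors. Fix a set $I$ of $2t+1$ coordinates, if there is one. Call $y\in Y$ *good* if $v_y$ is a linear combination of those $v_{y'}$ for which $y'\in Y$, $y'\succ y$, and $y'$ agrees with $y$ outside $I$.

Among points that agree outside $I$, the vectors $v_y$ of the points that are not good are linearly independent. So at most $2^t\,2^{m-2t-1}<2^{m-t}$ points of $Y$ are not good. Hence the vectors $u_y$ of good points span $L$.

Let $\eta\in\mathbb N^m$ have $\eta_i\ge1$ for all $i\in I$. For good $y$,
$$z^\eta u_y=z^{\eta+y}v_y=\sum_{y'}c_{y'}z^{\eta+y}v_{y'}=\sum_{y'}c_{y'}z^{\eta+y-y'}u_{y'} .$$
Each exponent $\eta+y-y'$ is nonnegative and precedes $\eta$. Thus
$$z^\eta L\subseteq\sum_{\eta'\prec\eta}z^{\eta'}L$$
whenever $\eta$ has more than $2t$ nonzero coordinates.

By induction along $\prec$, the space $\sum_{|\eta|\le M}z^\eta L$ is spanned by the terms in which $\eta$ has at most $2t$ nonzero coordinates. Its dimension is at most $2^t(mM+1)^{2t}\le(mM+1)^{3t}$. Multiplication by any one $u_y$, with $y\in Y$, embeds the span of the monomials in this space. □

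### Proof of Proposition 3

*An interpolation fact.* Let $\zeta_1,\dots,\zeta_s$ be distinct isolated common zeros of a system of polynomials of degree at most $m$ on $\mathbb C^m$. We show that polynomials of degree at most $m^2$ realize every function on these points.

The points remain isolated zeros of $m$ generic linear combinations $\Phi=(\Phi_1,\dots,\Phi_m)$ of the system. Write $\Phi(w)-\Phi(z)=A(z,w)(w-z)$, where the entries of the matrix $A$ are polynomials of degree less than $m$. Define
$$\ell_i(z)=\mathrm{Res}_{w=\zeta_i}\frac{\det A(z,w)\,dw}{\Phi_1(w)\cdots\Phi_m(w)} .$$
This is a polynomial of degree at most $m^2$. We use two properties of the local residue (Griffiths & Harris, 1978, Chapter 5, Section 1):

- It vanishes when the numerator lies in the local ideal $(\Phi)$.
- If $\Phi(w)=B(w)(w-\zeta_i)$, the numerator $\det B$ has residue 1. This is the transformation law.

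The second property gives $\ell_i(\zeta_i)=1$. For $j\ne i$, Cramer's rule shows that $\det A(\zeta_j,w)$ times any coordinate of $w-\zeta_j$ lies in $(\Phi)$. One such coordinate is nonzero at $\zeta_i$, so the first property gives $\ell_i(\zeta_j)=0$.

*A chain of varieties.* Pad both families with zeros to length $m$, and put $J_{ij}=\langle p_i,q_j\rangle$. Work in the group $T=(\mathbb C^*)^m$. Let $\omega(\eta)=\exp(J\eta)\in T$, and set
$$Q_j=\{\omega(\eta):\eta\in\mathbb N^m,\ |\eta|\le jm\}.$$
Let $Z_j\supseteq Q_j$ be the common zero set in $T$ of all multilinear polynomials that vanish on $Q_j$.

Apply Proposition 2 to the $m$ functions $x\mapsto\exp(\sum_ix_iJ_{il})$ on $\{0,1\}^m$. It shows that the matrix $(\omega(\eta)^x)$, over $x\in\{0,1\}^m$ and $|\eta|\le(m+1)m$, has rank at most
$$R=(m^2(m+1)+1)^{3t}.$$
The multilinear monomials satisfy the same linear relations on $Z_j$ as on $Q_j$. So they span dimension at most $R$ on $Z_j$, for all $j\le m+1$.

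For $\omega\in Q_1$ we have $\omega Z_j\subseteq Z_{j+1}$. Indeed, if a multilinear $F$ vanishes on $Q_{j+1}$, then $z\mapsto F(\omega z)$ is multilinear and vanishes on $Q_j$. Taking $\omega=1$ shows that the sets $Z_j$ increase. Hence $\dim Z_j=\dim Z_{j+1}$ for some $j\le m$.

Let $C$ be an irreducible component of this $Z_j$ of maximum dimension. Every translate $\omega C$, with $\omega\in Q_1$, is a component of $Z_{j+1}$. The stabilizer $\Gamma=\{\gamma\in T:\gamma C=C\}$ is a closed subgroup. Define
$$\Lambda=\{\xi\in\mathbb Z^m:\gamma^\xi=1\text{ for all }\gamma\in\Gamma\},\qquad W=\mathrm{span}\Big\{\sum_i\xi_ip_i:\xi\in\Lambda\Big\}.$$

*Subset sums of $p$.* Boolean vectors in distinct cosets of $\Lambda$ define distinct characters of $\Gamma$. Their monomials are therefore linearly independent on any coset of $\Gamma$, and $C$ contains such a coset. So $\{0,1\}^m$ meets at most $R$ cosets of $\Lambda$, and $p$ has at most $R$ subset sums modulo $W$.

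*Subset sums of $q$.* Let $s$ be the number of distinct translates $\omega(y)C$ with $y$ Boolean. If $\omega(y)C=\omega(y')C$, then $\exp(\xi^{\mathsf T}J(y-y'))=1$ for all $\xi\in\Lambda$. The exponent is real, so it is zero. Thus $\sum_l(y_l-y'_l)q_l\in W^\perp$, and $q$ has at most $s$ subset sums modulo $W^\perp$.

A generic affine subspace of codimension $\dim C$ meets $Z_{j+1}$ in a finite set of at least $s$ points. Since $T$ is open in $\mathbb C^m$, these points are isolated zeros of a system of degree at most $m$. By the interpolation fact, the monomials of degree at most $m^2$ span dimension at least $s$ on them. Proposition 2 on this finite set, with $u_y=z^y$ and $v_y=1$, gives
$$s\le(m^3+1)^{3\lceil\log R\rceil}.$$
Both $\log R$ and $\log s$ are $O(t\log^2m)$. □

### Proof of Proposition 4

We begin with part 2. We claim that there are at most $e!\,d^e$ vectors such that each $g_\alpha$ is a signed sum of at most $(2d+2)^{e^2}$ of them, with repetitions allowed. Every subset sum of $g$ is then an integer combination of these vectors with coefficients bounded by $N^e(2d+2)^{e^2}$, which proves part 2.

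We prove the claim by induction on $e$. The case $e=0$ is a single vector and needs no hypothesis.

Let $B(I,M)$ be the set of signed sums of at most $M$ vectors $g_\alpha$ with $\alpha\cap I\ne\emptyset$, again with repetitions allowed. Put $M_0=(d+1)^e$ and $I_0=\emptyset$. For as long as possible, choose $\alpha_s$ with
$$g_{\alpha_s}\notin B(I_{s-1},2^eM_0),$$
and put $I_s=I_{s-1}\cup\alpha_s$. The chosen sets are disjoint.

Suppose that $d+1$ sets are chosen, and write $\alpha_s=\{i_{s,1},\dots,i_{s,e}\}$. We build a slice, starting with $U_2,\dots,U_e$ empty. For $s=d+1,\dots,1$, we decide for each $c\ge2$ whether to add $i_{s,c}$ to $U_c$. Let $w_s$ be the value of $g(i_{s,1};U)$ just after these decisions.

The alternating sum of the $2^{e-1}$ possible values of $w_s$ is $\pm g_{\alpha_s}$. We can therefore decide so that
$$w_s\notin B(I_{s-1},M_0).$$

Let $v_s=g(i_{s,1};U)$ for the final sets $U$. The vector $v_s-w_s$, and each $v_{s'}$ with $s'<s$, is a sum of at most $(d+1)^{e-1}$ vectors $g_\alpha$ with $\alpha$ meeting $I_{s-1}$. If $v_s$ were a signed sum of distinct earlier vectors $v_{s'}$, then $w_s$ would lie in $B(I_{s-1},M_0)$. So $v_1,\dots,v_{d+1}$ have $2^{d+1}$ distinct subset sums, contrary to the hypothesis.

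The process therefore stops with a set $I$ of at most $ed$ bits, and every $g_\alpha$ lies in $B(I,(2d+2)^e)$. For $i\in I$, consider the family $\alpha\mapsto g_{\alpha\cup\{i\}}$ on the $(e-1)$-element sets avoiding $i$. When $e\ge2$, its slices are the slices of $g$ with $U_e=\{i\}$. Applying the induction hypothesis to these families gives at most $ed\,(e-1)!\,d^{e-1}$ vectors, and sums of length at most $(2d+2)^{e+(e-1)^2}$. This proves the claim.

For part 1, replace $B(I,M)$ by the linear span of the $g_\alpha$ with $\alpha$ meeting $I$. The same construction makes $v_1,\dots,v_{d+1}$ linearly independent, and the same induction gives $e!\,d^e$ spanning vectors. □

### Proof of Proposition 5

For part 1, fix a slice $q$ and apply Proposition 4(1) to the family $\alpha\mapsto(\langle g_\alpha,q_j\rangle)_j$. It spans dimension at most $d_1=e!\,d^e$. Since $g$ spans $\mathbb R^D$, the slice $q$ spans dimension at most $d_1$. A second application, to $g'$, gives $D\le e'!\,d_1^{e'}$.

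For part 2, let $W(p,q)$ separate $p,q$. A family with at most $2^d$ subset sums spans dimension at most $d$. Decomposing along $W(p,q)$ and its orthogonal complement shows that $(\langle p_i,q_j\rangle)$ has rank at most $2d$. Part 1 now bounds $D$.

Define
$$W(p)=\bigcap_qW(p,q),\qquad W=\sum_pW(p).$$
An intersection of subspaces of $\mathbb R^D$ is already the intersection of at most $D$ of them. So each slice $p$ has at most $2^{dD}$ subset sums modulo $W(p)$, and hence modulo $W$.

Each slice $q$ has at most $2^d$ subset sums modulo $W(p)^\perp$, because this space contains $W(p,q)^\perp$. Since $W^\perp=\bigcap_pW(p)^\perp$, it has at most $2^{dD}$ subset sums modulo $W^\perp$. Apply Proposition 4(2) to $g$ modulo $W$, and to $g'$ modulo $W^\perp$. □

### Proof of Theorem 2

We use induction on $\delta$. The case $\delta=0$ is trivial.

Consider a mixed component with $e+e'=\delta$ and factorization $g,g'$. Take slices $p_i=g(i;U)$ and $q_j=g'(j;U')$. For Boolean vectors $x,y$ indexed like these slices, put $U_1=\{i:x_i=1\}$ and $U'_1=\{j:y_j=1\}$. Write $U_A=\bigcup_{c\in A}U_c$, and similarly $U'_{A'}$. Then
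$$\Big\langle\sum_ix_ip_i,\sum_jy_jq_j\Big\rangle=\sum_{A\subseteq[e],\ A'\subseteq[e']}(-1)^{e+e'-|A|-|A'|}\,P(\mathbf 1_{U_A},\mathbf 1_{U'_{A'}}). \tag{3}$$
Indeed, the alternating sum keeps exactly the monomials that lie in the union of the $e+e'$ sets and meet each of them. Since $\deg P\le e+e'$, such a monomial has exactly one bit in each set.

In every term of (3), the first argument depends only on $x$ and the second only on $y$. The exponential of the left side therefore has quotient rank at most $2^{2^\delta t}$. By Proposition 3, all pairs of slices are $O(2^\delta t\log^2N)$-separated. Proposition 5(2) and formula (2) give a $b$-split of the component, with $b=\mathrm{poly}(t,\log N)$. Components that are not mixed have 1-splits.

Subtract the $\delta+1$ components of total degree $\delta$. The remainder has degree less than $\delta$. By (1), its exponential has quotient rank at most $2^{t+(\delta+1)b^2}$. The induction hypothesis splits all remaining components, and adding the splits gives a split of $P$. □

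### Proof of Proposition 6

If $E=\sum_{c=1}^Du_cv_c$ across the cut, then the Hessian block is $\sum_c\nabla u_c\nabla v_c^{\mathsf T}$. This gives the first inequality.

For the second, let $E_l$ be the homogeneous part of $E$ of degree $l$. We have
$$\nabla^2E(\theta z)=\sum_{l=2}^\delta\theta^{l-2}\,\nabla^2E_l(z).$$
By interpolation in $\theta$, the $(S,\bar S)$ block of $\nabla^2E_l(z)$ has rank at most $\delta\rho(S)$ for every $z$.

Take a pair of slices of a mixed component with $e+e'=l$. Form the alternating sum of these blocks at the indicator vectors of all unions of the $l-2$ sets $U_2,\dots,U_e,U'_2,\dots,U'_{e'}$. As in (3), the matrix $(\langle p_i,q_j\rangle)$ is a submatrix of this sum, so its rank is at most $2^\delta\delta\rho(S)$. Proposition 5(1) bounds the rank of each mixed component. The other components have rank at most one, and there are at most $(\delta+1)^2$ components in all. □

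### Proof of Proposition 7

Put $d'=(D+1)d$. Call a set $A$ a *piece* if $A=S\setminus(S_1\cup\dots\cup S_l)$, where $S$ is a node, the $S_i$ are disjoint descendants of $S$, and $l\le D$.

For a piece $A$, intersect the subspaces that separate $(p|_S,q|_{\bar S})$ and the pairs $(p|_{\bar S_i},q|_{S_i})$. The intersection $d'$-separates $(p|_A,q|_{\bar A})$. This is because $A$ lies in $S$ and in every $\bar S_i$, while $\bar A$ is the disjoint union of $\bar S,S_1,\dots,S_l$.

Let $W$ be the span of all vectors $w$ for which the numbers $\langle w,q_i\rangle$ have at most $2^{(D+1)d'}$ subset sums. Choosing a basis among these vectors shows that $q$ has at most $2^{D(D+1)d'}$ subset sums modulo $W^\perp$.

Call $A$ *heavy* if $p|_A$ has more than $2^{d'}$ subset sums modulo $W$. Repeatedly choose a lowest node whose remaining variables form a heavy set, and remove that set.

Suppose that $D+1$ sets $A_0,\dots,A_D$ are removed. They are disjoint pieces. Let $W_l$ $d'$-separate $(p|_{A_l},q|_{\bar A_l})$. Since $A_l$ is heavy, there is a vector $w_l\in W_l\setminus W$. One of these $D+1$ vectors, say $w_0$, is a linear combination of the others.

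Outside $A_0$, the numbers $\langle w_0,q_i\rangle$ have at most $2^{d'}$ subset sums. Inside $A_0$, their subset sums are determined by the corresponding sums for $w_1,\dots,w_D$. As $A_0\subseteq\bar A_l$ for $l\ge1$, there are at most $2^{Dd'}$ of them. Hence $w_0\in W$, a contradiction.

So at most $D$ sets are removed. A single variable is not heavy, since $d\ge\kappa$. Each removed set is therefore the union of two sets that are not heavy, and the final remainder is not heavy. Thus $p$ has at most $2^{(2D+1)d'}$ subset sums modulo $W$. □

### Proof of Proposition 8

*Existence.* Let $\mathcal T$ be the tree of Proposition 1. By Theorem 2 and (1), each homogeneous part $E_l$ satisfies
$$\mathrm{rank}_V(\exp E_l)\le2^{\mathrm{poly}(t,\log n)}$$
at every node $V$ of $\mathcal T$.

Take a mixed component of $E$ across $(S,\bar S)$, of total degree $l$. Its factorization $g,g'$ has dimension at most $D$, because its coefficient matrix is a submatrix of that of $E$. Take slices $p,q$, and extend both by zeros to all bits. Identity (3) holds with $P=E_l$.

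Given a node $V$, set $x_i=0$ outside $V$ and $y_j=0$ inside $V$. In each term of (3), the bits in $V$ now depend only on $x$, and the other bits only on $y$. So the exponential of the left side has quotient rank $2^{\mathrm{poly}(t,\log n)}$. By Proposition 3, the pair $(p|_V,q|_{\bar V})$ is $\mathrm{poly}(t,\log n)$-separated. The same holds with $V$ and $\bar V$ exchanged.

Propositions 7 and 5(2) now show that some subspace $W$ $d$-separates $g,g'$, with $d=\mathrm{poly}(t,D,\log n)$. Formula (2) splits the component. Its factors lie in $F_S$ and $F_{\bar S}$, because $g'$ and $g$ span their ambient space. Adding the splits of all components gives the required split.

*Search.* Choose a maximal subfamily of $g$ with distinct subset sums modulo $W$. It has at most $d$ members, and each $g_\alpha$ differs from a signed sum of them by a vector of $W$. Let $W'\subseteq W$ be the span of these differences.

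Modulo $W'$, the family $g$ has at most $(2N^\delta+1)^d$ subset sums. Modulo $W'^\perp\supseteq W^\perp$, the family $g'$ has at most $2^d$. So $W'$ also separates $g,g'$ with a polynomial parameter.

The space $W'$ is spanned by at most $D$ signed sums, each of at most $d+1$ vectors $g_\alpha$. There are at most $(2N^\delta+1)^{(d+1)D}$ such spaces. We test each by listing subset sums, adding one vector at a time and stopping if the bound is exceeded. □

### Proof of Proposition 9

For a node $S$, take all counters, from all the given splits, whose side of the cut contains $S$. Let $G_S$ be the span of their restrictions to $S$. At the root, $G_S=\{0\}$.

We have $G_S\subseteq F_S$, so $\dim G_S\le(\delta+1)b+1$. Restricting a member of $G_S$ to a child of $S$ gives a member of the child's space.

*The states.* Let $\sigma_S(x_S)$ be the list of values at $x_S$ of a basis of $G_S$. Some basis consists of restrictions of counters, so $\sigma_S$ takes at most $2^{b\dim G_S}$ values.

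Let $\tau_S(x_{\bar S})$ be the class of the function $E(\cdot,x_{\bar S})$ modulo $G_S$. In the split at $S$, the terms whose counter is on the side $S$ vanish modulo $G_S$. The other terms have counters as coefficients. So $\tau_S$ takes at most $2^{b^2}$ values. For each value $\tau$, fix a restriction $\phi_\tau$ of $E$ in that class. At the root there is one class, with $\phi_\tau=E$.

*Transitions.* Let $S$ have children $S_1,S_2$, with assignments $x_1,x_2$ and states $\sigma_1,\tau_1,\sigma_2,\tau_2$.

A member of $G_S$ keeps its value when $x_1$ changes with $\sigma_1$ fixed, and likewise for $x_2$. So $(\sigma_1,\sigma_2)$ determines $\sigma_S$.

Put $\tau=\tau_S$. The difference $E(\cdot,\cdot,x_{\bar S})-\phi_\tau$ lies in $G_S$, so $\tau_1$ is the class of $\phi_\tau(\cdot,x_2)$ modulo $G_{S_1}$. Restricting the split at $S_1$ writes $\phi_\tau$ as a sum of products $u(x_1)v(x_2)$, each with $u\in G_{S_1}$ or $v\in G_{S_2}$. Hence $(\tau,\sigma_2)$ determines $\tau_1$. By symmetry, $(\tau,\sigma_1)$ determines $\tau_2$.

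*Costs.* Define
$$c_S=\phi_\tau(x_1,x_2)-\phi_{\tau_1}(x_1)-\phi_{\tau_2}(x_2).$$
Fix $(\tau,\sigma_1,\sigma_2)$, which also fixes $\tau_1$ and $\tau_2$. For every $x_2$ with state $\sigma_2$, the function $\phi_\tau(\cdot,x_2)-\phi_{\tau_1}$ lies in $G_{S_1}$. So $c_S$ keeps its value when $x_1$ changes with $\sigma_1$ fixed. The same holds for $x_2$. Thus $c_S$ depends only on $(\tau,\sigma_1,\sigma_2)$. Telescoping gives
$$E(x)=\sum_{S\text{ internal}}c_S+\sum_{i=1}^n\phi_{\tau_{\{X_i\}}}(x_i).$$

*The extension.* Use one hidden variable $H_S=(\sigma_S,\tau_S)$ per node, and fix one bit code for each visible value. There are two kinds of functions:

- At an internal node, a function of $H_S,H_{S_1},H_{S_2}$ equals $\exp c_S$ if the three transitions hold, and 0 otherwise.
- At a leaf, a function of $X_i$ and $H_{\{X_i\}}=(\sigma,\tau)$ equals $\exp\phi_\tau(x_i)$ if $\sigma$ is the state of the code of $x_i$, and 0 otherwise.

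Given $x$, a nonzero product forces all states $\sigma$ bottom up, and then all states $\tau$ top down. That product is $f(x)$. The scopes form a tree decomposition with at most three variables per bag.

*Computation.* The restrictions of a polynomial to $S$ span the same space as its coefficients with respect to the other bits. So each $G_S$ is computable by linear algebra. We list the states $\sigma$ bottom up and the states $\tau$ top down, keeping one representative assignment for each. The tables are evaluated on these representatives. □

### Proof of Theorem 1

By Proposition 1 and Theorem 2, some variable tree has $\mathrm{rank}_S(E)\le b_0=\mathrm{poly}(t,\log n)$ at all its nodes.

Let $z$ be the point chosen by Algorithm 1, and let $\lambda(S)$ be the rank of the $(S,\bar S)$ block of $\nabla^2E(z)$. Each minor of this block is a polynomial in $z$ of degree at most $\delta N$. By the Schwartz–Zippel lemma and a union bound over the $2^n$ sets $S$, we have $\lambda=\rho$ with probability at least $1/2$.

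The cut-rank function $\lambda$ of a symmetric matrix is symmetric and submodular, with $\lambda(\emptyset)=0$. For any integer-valued function with these properties, Oum and Seymour (2007) find a branch decomposition of width at most $b_0$, if one exists, in $n^{O(b_0)}$ steps and evaluations. Proposition 6 shows that one exists.

Rooting this decomposition at an edge gives a variable tree. When $\lambda=\rho$, Proposition 6 gives $\mathrm{rank}_S(E)\le\mathrm{poly}(b_0)$ at its nodes. Propositions 8 and 9 then complete the construction within the stated bounds. The splits are exact identities and their counters are checked, so any returned extension is correct. □

### Proof of Corollary 1

Raise every nonzero entry of the extension of Theorem 1 to the power $\beta$. By determinism, this gives a deterministic extension of $f^\beta$ with the same scopes and domains. Part 1 follows.

A model with $n'$ variables, domain size $K$ and bounded treewidth has an AOMDD of size $n'K^{O(1)}$ (Mateescu et al., 2008, Theorem 4). This gives part 2.

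The nonzero assignments of the extension correspond one to one to the visible assignments, with the same weights. Sum-product and max-product elimination on its tree decomposition give part 3. □
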